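\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\KK{\mathbb{K}}
\numberwithin{equation}{section}

\newcommand{\rank}{\mathop{\rm rank}}
\newcommand{\Det}{\mathop{\rm Det}}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}
\newcommand{\Newton}{\mathop{\rm Newton}}
\newcommand{\ncNewton}{\mathop{\rm nc\mbox{-}Newton}}
\newcommand{\girth}{\mathop{\rm girth}}
\newcommand{\row}{{\rm row}}
\newcommand{\col}{{\rm col}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{An isolation theorem for\\ noncommutative Newton polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_1,\ldots,A_m$ be $n\times n$ matrices over a field and let $x_1,\ldots,x_m$ be noncommuting variables. The degree in $t$ of the Dieudonn\'e determinant of
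\[
\sum_{k=1}^m A_kx_kt^{c_k}
\]
is the maximum of $c^\top u$ over an integral polytope, the nc-Newton polytope of Hirai and Ikeda. We ask whether ties in this maximization can be broken by small weights that are chosen without looking at the matrices, and we show that they can. We construct a list of $(nm)^{O(\log n)}$ weight vectors, with entries at most $(nm)^{O(\log n)}$, such that on each face of each nc-Newton polytope, over any field, at least half of them have a unique maximizer. This extends the derandomized isolation lemmas for bipartite matching, linear matroid intersection and fractional linear matroid matching to arbitrary coefficient matrices. More generally, $O(rn^{1/r}\log (nm))$ random bits yield isolating weights of size $(nm)^{O(r)}$. The proof represents each face by a graded matrix, and shows that passing to a subface only splits nodes and deletes edges in the graph of its homogeneous components. As an application we obtain a quasi-NC algorithm for the weighted matching problem of $2\times2$-partitioned matrices with polynomially bounded costs.
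\end{abstract}
Keywords: Edmonds' problem, noncommutative rank, Dieudonn\'e determinant, Newton polytope, isolation lemma, derandomization, partitioned matrix.

\section{Introduction}
{\em Edmonds' problem}~\cite{Edmonds} is to determine the rank of a linear symbolic matrix
\begin{equation}\label{eqn:A}
A=\sum_{k=1}^m A_kx_k,
\end{equation}
whose coefficients $A_k$ are $n\times n$ matrices over a field $\KK$. Bipartite matching, linear matroid intersection and linear matroid matching are special cases~\cite{Lovasz}, and it is open whether the general problem can be solved in deterministic polynomial time. The picture changes when the variables do not commute. The resulting {\em noncommutative rank}, $\ncrank A$, is computable in polynomial time~\cite{GGOW,HamadaHirai,IQS}.

Costs enter as exponents. For $c\in\ZZ^m$ and a further variable $t$ commuting with the $x_k$, put
\[
A[c]:=\sum_{k=1}^m A_kx_kt^{c_k}.
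\]
Hirai~\cite{Hirai19} proposed the degree in $t$ of the Dieudonn\'e determinant, $\deg\Det$, as the weighted counterpart of nc-rank. Hirai and Ikeda~\cite{HI} computed $\deg\Det A[c]$ in strongly polynomial time by cost scaling, and identified the polytope over which it optimizes. Let $\Delta:=\{u\in\RR^m_{\geq0}\mid\sum_ku_k=n\}$.

\begin{Thm}[\cite{HI}]\label{thm:HI}
If $\ncrank A=n$, then there is an integral polytope $\ncNewton A\subseteq\Delta$ such that
\[
\deg\Det A[c]=\max\{c^\top u\mid u\in\ncNewton A\}\quad(c\in\ZZ^m).
\]
\end{Thm}

These {\em nc-Newton polytopes} include the perfect matching polytopes of bipartite graphs, the common base polytopes of two linear matroids, and, up to a factor of two, the polytopes of perfect fractional linear matroid matchings~\cite{HIOS}.

Say that $w\in\ZZ^m$ {\em isolates} a polytope if $w^\top u$ has a unique maximizer on it. To recover an optimal vertex from values of $\deg\Det$, the algorithm in~\cite{HI} isolates the optimal face by the vector $((n+1)^{m-1},\ldots,n+1,1)$. This vector works for all $A$ at once, but it is exponentially large, and for a single vector this is unavoidable (Section~\ref{subsec:limits}). A random vector with polynomially bounded entries also works, by the isolation lemma~\cite{KS,MVV}, but it is drawn from an exponentially long list. This leads to the following question, which seems not to have been considered.
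\begin{quote}
Is there a short explicit list of small vectors, depending only on $n$ and $m$, that contains an isolating vector for every face of every nc-Newton polytope?
\end{quote}
For the Newton polytope of the ordinary determinant, such a list would derandomize Edmonds' problem. Our main result is a positive answer in the noncommutative case.

\begin{Thm}\label{thm:main}
Let $n\geq2$ and $1\leq r\leq\lceil\log_2n\rceil$. There is an explicit list ${\cal W}$ of $(nm)^{O(rn^{1/r})}$ vectors in $\ZZ^m_{\geq0}$, with entries at most $(nm)^{O(r)}$, that has the following property. For every field $\KK$, every matrix $A$ of form {\rm(\ref{eqn:A})} with $\ncrank A=n$, and every nonempty face $F$ of $\ncNewton A$, at least half of the members of ${\cal W}$ isolate $F$.
\end{Thm}

For $r=\lceil\log_2n\rceil$, both the length of the list and its entries are $(nm)^{O(\log n)}$. Bounds of this order were known when every $A_k$ is a matrix unit~\cite{FGT}, has rank one~\cite{GT}, or is skew-symmetric of rank two~\cite{GOR}. Theorem~\ref{thm:main} attains them with no assumption on the $A_k$. For constant $r$, it gives polynomially bounded isolating weights from $O(n^{1/r}\log(nm))$ random bits. This appears to be new even for bipartite perfect matching, where the scheme of Chari, Rohatgi and Srinivasan~\cite{CRS} for polynomial weights uses on the order of $n\log n$ bits.

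The known proofs for the three special cases start from an explicit constraint matrix and count the nearly shortest integer vectors parallel to a face. For general nc-Newton polytopes this count is superpolynomial (Section~\ref{subsec:limits}). What is available instead is a duality theorem~\cite{Hirai19,HIOS}: for each objective vector there are bases of the row and column spaces in which optimality is certified by potentials, as in bipartite matching. The difficulty is that the bases vary with the objective, so there is no fixed graph to work in.

We deal with this by recording all objectives used so far as a {\em grading} of the rows and columns, and by working in the graph whose nodes are the homogeneous components. The key step is that the next change of bases can be made inside the components. Consequently, passing to a face only splits nodes and deletes edges, and there are never more than $2n$ nodes. The girth-doubling argument of Fenner, Gurjar and Thierauf~\cite{FGT} survives such splitting, provided that a walk is measured by its length in this graph and identified by the variables on it.

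Theorem~\ref{thm:main} has the following consequences.
\begin{itemize}
\item An optimal vertex of $\ncNewton A$ can be read off from one round of nonadaptive evaluations of $\deg\Det$, with costs enlarged by only a quasi-polynomial factor.
\item The same isolation holds for the nc-independent set polytopes of~\cite{HIOS}, which describe minors of all sizes.
\item There is one hitting set of size $(nm)^{O(\log n)}$ for all ordinary determinants $\det A$ whose Newton polytope equals $\ncNewton A$.
\end{itemize}
The last class contains the $2\times2$-partitioned matrices. For them we obtain a deterministic parallel algorithm that finds a maximum-weight perfect $A$-consistent $2$-matching, the problem solved sequentially in~\cite[Section 5]{HI}.

\paragraph{Related work.}
The isolation lemma is due to Mulmuley, Vazirani and Vazirani~\cite{MVV}. Quasi-polynomial isolation in logarithmically many rounds was developed for read-once oblivious branching programs by Agrawal et al.~\cite{AGKS}, and for bipartite matching in~\cite{FGT}. It was extended to matroid intersection~\cite{GT}, nonbipartite matching~\cite{ST}, and polytopes with totally unimodular faces~\cite{GTV}. We do not recover the last two results, or the case of nonlinear matroids. The closest earlier work is that of Gurjar, Oki and Raj~\cite{GOR} on fractional linear matroid matching, which uses the lattice criterion of~\cite{GTV}.

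Several of our ingredients are borrowed. Counting walks by cutting them into short pieces comes from~\cite{FGT}. Taking a random combination of a few hash vectors, which gives the trade-off in $r$, comes from~\cite{CRS,KS}; a different trade-off, for paths in layered digraphs, is in~\cite{vMP}. Dual solutions of monomial form are due to Hirai, Iwamasa, Oki and Soma~\cite{HIOS}, and Section~\ref{subsec:refinement} proves a graded version of their duality by the improvement step of Hirai's {\bf Deg-Det} algorithm~\cite{Hirai19}.

Polytopes lying between the commutative and noncommutative ones are studied in~\cite{Hirai26}. There are also recent hitting sets for noncommutative branching programs and rational formulas~\cite{Bhardwaj,OpenAI}. They certify nonvanishing and address a different question from ours, which is to select a vertex by weights.

\paragraph{Organization.}
Section~\ref{sec:pre} recalls nc-Newton polytopes and introduces graded matrices. Section~\ref{sec:isolation} constructs the list and proves Theorem~\ref{thm:main}. Section~\ref{sec:implications} derives the polyhedral consequences. Section~\ref{sec:2x2} treats ordinary determinants and $2\times2$-partitioned matrices.

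\section{Preliminaries}\label{sec:pre}
We write $[n]:=\{1,\ldots,n\}$, $e_k$ for the $k$-th unit vector, and ${\bf1}_I$ for the incidence vector of a set $I$. For $\alpha\in\ZZ^n$, the diagonal matrix with entries $t^{\alpha_1},\ldots,t^{\alpha_n}$ is denoted by $(t^\alpha)$. For a polytope $F$, the face on which $w^\top u$ is maximum is denoted by $F^w$.

\subsection{Nc-rank and the nc-Newton polytope}
By the formula of Fortin and Reutenauer~\cite{FR}, $\ncrank A<n$ holds exactly when there are subspaces $U,V\subseteq\KK^n$ with
\begin{equation}\label{eqn:FR}
\dim U+\dim V>n,\qquad y^\top A_kz=0\quad(y\in U,\ z\in V,\ k\in[m]).
\end{equation}
If there are none, we call $A$ {\em nc-nonsingular}.

The {\em $d$-blow-up} of $A$ is $A^{\{d\}}:=\sum_kA_k\otimes X_k$, where the $X_k$ are $d\times d$ matrices of distinct commuting variables. We obtain $A^{\{d\}}[c]$ by replacing $X_k$ with $t^{c_k}X_k$. The {\em type} of a monomial of $\det A^{\{d\}}$ is the vector whose $k$-th coordinate is $1/d$ times its degree in the entries of $X_k$. The polytope $\ncNewton A$ is the convex hull of the types of the monomials of $\det A^{\{d\}}$ over all $d\geq1$. Taking only $d=1$ gives the Newton polytope $\Newton A$ of $\det A$. One large blow-up is enough:

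\begin{Thm}[{\cite{DM}, \cite[Section 4]{HI}}]\label{thm:blowup}
Let $\KK$ be any field and let $d\geq\max(1,n-1)$.
\begin{itemize}
\item[{\rm(1)}] $A$ is nc-nonsingular if and only if $\det A^{\{d\}}\neq0$.
\item[{\rm(2)}] $\ncNewton A$ is the convex hull of the types of the monomials of $\det A^{\{d\}}$. In particular, $\deg\det A^{\{d\}}[c]=d\deg\Det A[c]$.
\end{itemize}
\end{Thm}
We use this theorem with $d=n$.

\subsection{Graded matrices}
Let $B=\sum_kB_kx_k$ be a matrix of form (\ref{eqn:A}). A {\em grading} of $B$ consists of vectors $a_i,b_j,g_k\in\ZZ^h$ $(i,j\in[n],\ k\in[m])$, for some $h\geq0$, such that
\begin{equation}\label{eqn:grading}
(B_k)_{ij}\neq0\quad\Longrightarrow\quad a_i+b_j+g_k=0.
\end{equation}
A {\em graded matrix} is a matrix together with a grading. Every matrix has the trivial grading, with $h=0$.

A grading partitions the rows according to the value of $a_i$, and the columns according to the value of $b_j$. Let $\row(i)$ and $\col(j)$ be the classes containing row $i$ and column $j$. The bipartite multigraph $G(B)$ has these classes as nodes, so it has at most $2n$ nodes. A row class and a column class are joined by one edge of {\em index} $k$ whenever the corresponding submatrix of $B_k$ is nonzero.

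A walk in $G(B)$ may repeat nodes and edges. Its {\em label} is the vector in $\ZZ^m$ obtained by adding $e_k$ for each step from a row class to a column class along an edge of index $k$, and $-e_k$ for each step in the opposite direction. Give $\row(i)$ the potential $a_i$ and $\col(j)$ the potential $-b_j$. By (\ref{eqn:grading}), a step contributing $\pm e_k$ changes the potential by $\pm g_k$. Hence
\begin{equation}\label{eqn:closed}
\sum_{k=1}^m\ell_kg_k=0\quad\mbox{for the label $\ell$ of every closed walk.}
\end{equation}
Define $\girth B$ as the minimum length of a closed walk with nonzero label, and as $\infty$ if there is no such walk. Always $\girth B\geq2$.

\begin{Lem}\label{lem:point}
If $B$ is nc-nonsingular and $\girth B>2n$, then $\ncNewton B$ is a single point.
\end{Lem}
\begin{proof}
Fix a rooted spanning tree in each component of $G(B)$, and let $\varphi(v)\in\ZZ^m$ be the label of the tree path from the root to node $v$. An edge outside the trees closes a cycle of length at most $2n$, whose label is zero. Therefore
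\[
(B_k)_{ij}\neq0\quad\Longrightarrow\quad e_k=\varphi(\col(j))-\varphi(\row(i)).
\]
The $(i,j)$-block of $B^{\{n\}}$ is $\sum_k(B_k)_{ij}X_k$. A monomial in the expansion of $\det B^{\{n\}}$ takes $n$ variables from each block row and $n$ from each block column. Summing the above identity over these variables shows that its type is $\sum_j\varphi(\col(j))-\sum_i\varphi(\row(i))$. This does not depend on the monomial.
\end{proof}

\begin{Lem}\label{lem:count}
Let $\gamma,q$ be positive integers. If $\girth B\geq2\gamma$, then the walks of length at most $q\gamma$ have at most $(12n^2m)^q$ distinct labels.
\end{Lem}
\begin{proof}
Take two walks of length at most $\gamma-1$ with the same first node and the same last node. Following one and returning along the other gives a closed walk shorter than $2\gamma$, so their labels agree. Thus the walks of length at most $\gamma-1$ have at most $4n^2$ labels. Allowing one more step, those of length at most $\gamma$ have at most $4n^2(2m+1)\leq12n^2m$ labels. A walk of length at most $q\gamma$ is a concatenation of $q$ such walks, and labels add.
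\end{proof}

\subsection{Isolation of linear forms}
We use the isolation lemma in the form introduced by Klivans and Spielman. A proof is included in the appendix.

\begin{Lem}[see \cite{KS}]\label{lem:KS}
Let $\emptyset\neq Z\subseteq\{0,1,\ldots,D\}^q$, and let $\rho$ be uniformly distributed on $\{0,1,\ldots,R-1\}^q$. With probability at least $1-qD/R$, the function $\rho^\top z$ has a unique maximizer in $Z$.
\end{Lem}

\section{Isolating weights}\label{sec:isolation}
In this section we prove Theorem~\ref{thm:main}. Fix $n\geq2$, $1\leq r\leq\lceil\log_2n\rceil$ and $0<\varepsilon<1$, and choose the following parameters:
\begin{itemize}
\item $\kappa:=\lceil n^{1/r}\rceil$ and $q:=2\kappa$.
\item $p$ is a prime with $p\geq14rn^2m^2/\varepsilon$.
\end{itemize}
Since $\kappa\leq n$, $\kappa\leq2n^{1/r}$ and $2^r<2n$, we have
\begin{equation}\label{eqn:param}
qn\leq2n^2<p,\qquad2n\leq2\kappa^r\leq4n^2<p.
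\end{equation}

\subsection{Construction}
For $s\in\{0,\ldots,p-1\}$, let $v(s)\in\{0,\ldots,p-1\}^m$ be the vector $(1,s,s^2,\ldots,s^{m-1})$ reduced modulo $p$.

\begin{description}
\item[Algorithm: Weight]
\item[Input:] $s_{ji}\in\{0,\ldots,p-1\}$ and $\rho_{ji}\in\{0,\ldots,p^2-1\}$ for $j\in[r]$, $i\in[q]$.
\item[Output:] A vector $w\in\ZZ^m_{\geq0}$.
\item[1:] For each $j\in[r]$, let $w^j\leftarrow\sum_{i=1}^q\rho_{ji}\,v(s_{ji})$, computed over $\ZZ$.
\item[2:] Output $w\leftarrow\sum_{j=1}^rp^{4(r-j)}w^j$.
\end{description}
Let ${\cal W}$ be the list of the outputs for all $p^{3qr}$ inputs, counted with multiplicity.

The entries of $w^j$ are less than $qp^3$, so those of $w$ are less than $p^{4r}$. For an integer point $u\in\Delta$ we have $0\leq(w^j)^\top u<nqp^3<p^4$. Hence the numbers $(w^j)^\top u$ are the digits of $w^\top u$ in base $p^4$. For every integral polytope $F\subseteq\Delta$, comparing vertices therefore gives
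\begin{equation}\label{eqn:lex}
F^w=F_r,\qquad\mbox{where }F_0:=F,\quad F_j:=(F_{j-1})^{w^j}\quad(j\in[r]).
\end{equation}

\subsection{Increasing the girth}
We will represent each $F_j$ by a graded matrix whose girth grows geometrically in $j$. The following proposition is what connects the matrices for different faces. Its proof is postponed to Section~\ref{subsec:refinement}.

\begin{Prop}[Refinement]\label{prop:refinement}
Let $B$ be a graded nc-nonsingular $n\times n$ matrix and let $w\in\ZZ^m$. There is a graded nc-nonsingular $n\times n$ matrix $B'$ with the following properties.
\begin{itemize}
\item[{\rm(1)}] $\ncNewton B'=(\ncNewton B)^w$.
\item[{\rm(2)}] If a closed walk in $G(B')$ has label $\ell$, then $w^\top\ell=0$, and $G(B)$ has a closed walk of the same length with label $\ell$.
\end{itemize}
\end{Prop}

\begin{Lem}\label{lem:round}
Let $B$ be graded and nc-nonsingular, and let $\gamma$ be a positive integer with $\girth B\geq2\gamma$ and $q\gamma<p$. Let $w=\sum_{i=1}^q\rho_iv(s_i)$, where the $s_i\in\{0,\ldots,p-1\}$ and $\rho_i\in\{0,\ldots,p^2-1\}$ are uniform and independent. With probability at least $1-14n^2m^2/p$, there is a graded nc-nonsingular $n\times n$ matrix $B'$ with
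\[
\ncNewton B'=(\ncNewton B)^w,\qquad\girth B'>q\gamma.
\]
\end{Lem}
\begin{proof}
Put $F:=\ncNewton B$. Let $L$ be the set of nonzero labels of closed walks of length at most $q\gamma$ in $G(B)$. Consider two events:
\begin{itemize}
\item[(a)] For each $\ell\in L$ there is $i\in[q]$ with $v(s_i)^\top\ell\neq0$.
\item[(b)] Each function $u\mapsto v(s_i)^\top u$ is constant on $F^w$.
\end{itemize}

For $\ell\in L$ we have $|\ell_k|\leq q\gamma<p$. So $\sum_k\ell_ks^{k-1}$ is a nonzero polynomial modulo $p$, and it has fewer than $m$ roots. Thus $v(s_i)^\top\ell=0$ holds for all $i$ with probability at most $(m/p)^q$. By Lemma~\ref{lem:count}, event (a) fails with probability at most $(12n^2m^2/p)^q\leq12n^2m^2/p$.

Next fix the $s_i$, and let $Z$ be the image of the vertex set of $F$ under $u\mapsto(v(s_i)^\top u)_{i\in[q]}$. By Theorem~\ref{thm:HI}, $Z\subseteq\{0,\ldots,np\}^q$. If $z$ is the image of $u$, then $w^\top u=\rho^\top z$. So (b) holds whenever $\rho$ has a unique maximizer in $Z$. By Lemma~\ref{lem:KS}, event (b) fails with probability at most $qnp/p^2\leq2n^2/p$.

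Suppose that (a) and (b) both hold. Apply Proposition~\ref{prop:refinement} successively with $w,v(s_1),\ldots,v(s_q)$, and let $B'$ be the final matrix. The first application changes the polytope to $F^w$. By (b), the others leave it unchanged. Let $\ell$ be the label of a closed walk of length at most $q\gamma$ in $G(B')$. Tracing property (2) back through the applications, we find that $v(s_i)^\top\ell=0$ for all $i$ and that $\ell\in L\cup\{0\}$. By (a), $\ell=0$.
\end{proof}

We can now state and prove Theorem~\ref{thm:main} with explicit constants.

\begin{Thm}\label{thm:explicit}
The list ${\cal W}$ has $p^{6\kappa r}$ members, all in $\{0,\ldots,p^{4r}-1\}^m$. For every nc-nonsingular matrix $A$ of form {\rm(\ref{eqn:A})} over any field, and every nonempty face $F$ of $\ncNewton A$, a uniformly random member of ${\cal W}$ isolates $F$ with probability at least $1-\varepsilon$.
\end{Thm}
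\begin{proof}
The polytope is integral, so $F=(\ncNewton A)^c$ for some $c\in\ZZ^m$. Apply Proposition~\ref{prop:refinement} to $A$, trivially graded, and $c$. We obtain a graded matrix $B^0$ with $\ncNewton B^0=F_0$, and $\girth B^0\geq2$.

Suppose that $w^1,\ldots,w^{j-1}$ have been drawn, and that we have fixed a graded matrix $B^{j-1}$ with polytope $F_{j-1}$ and girth at least $2\kappa^{j-1}$. The inputs defining $w^j$ are independent of the earlier ones. By (\ref{eqn:param}), Lemma~\ref{lem:round} applies with $\gamma=\kappa^{j-1}$. With conditional probability at least $1-\varepsilon/r$, it gives a graded matrix $B^j$ with polytope $F_j$ and girth greater than $2\kappa^j$.

All $r$ rounds succeed with probability at least $1-\varepsilon$. In that case $\girth B^r>2\kappa^r\geq2n$, so $F_r$ is a point by Lemma~\ref{lem:point}. By (\ref{eqn:lex}), $w$ isolates $F$.
\end{proof}

Theorem~\ref{thm:main} follows by taking $\varepsilon=1/2$ and the smallest admissible prime, which is $O(rn^2m^2)$.

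\subsection{Proof of the refinement proposition}\label{subsec:refinement}
Let $B$ have grading $(a,b,g)$. Call $S,T\in GL_n(\KK)$ {\em compatible} with it if $S_{ii'}=0$ whenever $a_i\neq a_{i'}$, and $T_{jj'}=0$ whenever $b_j\neq b_{j'}$. Such a pair multiplies the submatrix of $B_k$ on a row class and a column class by invertible matrices. Hence $SBT$ has the same grading and the same graph as $B$.

We first show that nc-singularity always has a compatible certificate.

\begin{Lem}\label{lem:homogeneous}
If $B$ is graded and $\ncrank B<n$, then there are compatible $S,T$ and sets $I,J\subseteq[n]$ with $|I|+|J|>n$ such that $(SB_kT)_{ij}=0$ for all $i\in I$, $j\in J$, $k\in[m]$.
\end{Lem}
\begin{proof}
Take $U,V$ as in (\ref{eqn:FR}) for $B$, and order $\ZZ^h$ lexicographically. After renumbering, we may assume that $a_1\geq\cdots\geq a_n$ and $b_1\geq\cdots\geq b_n$. Choose a basis $\{y^i\}_{i\in I}$ of $U$ in echelon form, indexed so that $i$ is the first nonzero position of $y^i$. Choose a basis $\{z^j\}_{j\in J}$ of $V$ in the same way. Then $|I|+|J|>n$.

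Obtain $\hat y^i$ from $y^i$ by setting the coordinates outside $\row(i)$ to zero, and $\hat z^j$ from $z^j$ by setting the coordinates outside $\col(j)$ to zero. Let $S$ be the identity matrix with row $i$ replaced by $(\hat y^i)^\top$ for $i\in I$. Let $T$ be the identity matrix with column $j$ replaced by $\hat z^j$ for $j\in J$. Both are triangular with nonzero diagonal, and they are compatible.

Let $i\in I$ and $j\in J$, so that $(SB_kT)_{ij}=(\hat y^i)^\top B_k\hat z^j$. If $a_i+b_j+g_k\neq0$, this is zero by (\ref{eqn:grading}). Otherwise, consider a nonzero term $y^i_{i'}(B_k)_{i'j'}z^j_{j'}$ of $(y^i)^\top B_kz^j$. It satisfies
\[
a_{i'}\leq a_i,\qquad b_{j'}\leq b_j,\qquad a_{i'}+b_{j'}=-g_k=a_i+b_j.
\]
This forces $a_{i'}=a_i$ and $b_{j'}=b_j$. Therefore $(\hat y^i)^\top B_k\hat z^j=(y^i)^\top B_kz^j=0$.
\end{proof}

Now let $B$ and $w$ be as in Proposition~\ref{prop:refinement}. Call $(S,T,\alpha,\beta)$ {\em feasible} if $S,T$ are compatible, $\alpha,\beta\in\ZZ^n$, and
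\[
(SB_kT)_{ij}\neq0\quad\Longrightarrow\quad\alpha_i+\beta_j+w_k\leq0.
\]
Feasible quadruples exist: take identity matrices, $\alpha_i=-\max_kw_k$ and $\beta=0$. Given one, put $\sigma:=\sum_i\alpha_i+\sum_j\beta_j$ and define $B'=\sum_kB'_kx_k$ by
\[
(B'_k)_{ij}:=\begin{cases}(SB_kT)_{ij}&\mbox{if }\alpha_i+\beta_j+w_k=0,\\0&\mbox{otherwise.}\end{cases}
\]
This matrix is graded by the vectors $(a_i,\alpha_i)$, $(b_j,\beta_j)$, $(g_k,w_k)$ in $\ZZ^{h+1}$.

The matrix $(t^\alpha)SB[w]T(t^\beta)$ is a polynomial in $t^{-1}$ with constant term $B'$. Taking determinants of the $n$-blow-ups gives
\begin{equation}\label{eqn:leading}
(\det S\det T)^n\,t^{n\sigma}\det B^{\{n\}}[w]=\det(B')^{\{n\}}+(\mbox{terms of negative degree in }t).
\end{equation}
In particular, by Theorem~\ref{thm:blowup},
\begin{equation}\label{eqn:weak}
\deg\Det B[w]\leq-\sigma.
\end{equation}
Since $B$ is nc-nonsingular, the integer $\sigma$ is bounded above. Fix a feasible quadruple with $\sigma$ maximum.

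We claim that $B'$ is nc-nonsingular. Suppose not, and apply Lemma~\ref{lem:homogeneous} to $B'$ with its grading in $\ZZ^{h+1}$, obtaining $S',T',I,J$. The pair $(S'S,TT')$ is compatible with the grading of $B$. The $(i,j)$-entry of $S'SB_kTT'$ is a linear combination of entries $(SB_kT)_{i'j'}$ with $\alpha_{i'}=\alpha_i$ and $\beta_{j'}=\beta_j$. So it vanishes if $\alpha_i+\beta_j+w_k>0$, and it equals $(S'B'_kT')_{ij}$ if $\alpha_i+\beta_j+w_k=0$. For $(i,j)\in I\times J$, it can therefore be nonzero only if $\alpha_i+\beta_j+w_k\leq-1$. It follows that
\[
(S'S,\ TT',\ \alpha+{\bf1}_I,\ \beta-{\bf1}_{[n]\setminus J})
\]
is feasible, because $\alpha_i+\beta_j$ increases only on $I\times J$, and there by one. The value of $\sigma$ increases by $|I|+|J|-n>0$, a contradiction.

Hence $\det(B')^{\{n\}}\neq0$ by Theorem~\ref{thm:blowup}~(1). A monomial of type $u$ carries the factor $t^{nw^\top u}$ in $\det B^{\{n\}}[w]$. So (\ref{eqn:leading}) says that, up to a nonzero constant, $\det(B')^{\{n\}}$ is the sum of those terms of $\det B^{\{n\}}$ whose type maximizes $w^\top u$. With Theorem~\ref{thm:blowup}~(2), this proves property (1).

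For property (2), the equation $w^\top\ell=0$ is the last coordinate of (\ref{eqn:closed}) for $B'$. Each class of $B'$ lies in a class of $B$, and $(B'_k)_{ij}\neq0$ implies $(SB_kT)_{ij}\neq0$. Thus the inclusion of classes sends each edge of $G(B')$ to an edge of $G(SBT)=G(B)$ with the same index. It therefore sends closed walks to closed walks with the same length and label. This completes the proof of Proposition~\ref{prop:refinement}.

\section{Polyhedral implications}\label{sec:implications}
From now on, ${\cal W}$ is the list for $\varepsilon=1/2$ and the smallest admissible $p$. We put $N:=np^{4r}$, so that $0\leq w^\top u<N$ for $w\in{\cal W}$ and $u\in\Delta$. For a cost vector $c\in\ZZ^m$, let $C:=\max(1,\max_k|c_k|)$.

\subsection{Recovering an optimal vertex}\label{subsec:recover}
Let $A$ be nc-nonsingular, put $\Phi(c):=\deg\Det A[c]$, and let $F:=(\ncNewton A)^c$. For $w\in{\cal W}$, define $c^w:=Nc+w$. By integrality, the optimal face for $c^w$ is $F^w$. Since $0\leq u_k\leq n$ on the polytope, the same reasoning (cf.~\cite[Section 4.3]{HI}) gives
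\[
\Phi((n+1)c^w\pm e_k)-(n+1)\Phi(c^w)=\max\{\pm u_k\mid u\in F^w\}\quad(k\in[m]).
\]
These $2m+1$ values of $\Phi$ determine the range of each coordinate on $F^w$. They tell us whether $F^w$ is a point and, if so, which point it is. Theorem~\ref{thm:main} now yields the following.

\begin{Thm}\label{thm:recover}
Let $A$ be nc-nonsingular. A vertex of $\ncNewton A$ maximizing $c^\top u$ can be obtained from values $\deg\Det A[c']$, for vectors $c'$ chosen independently of $A$, in either of two ways:
\begin{itemize}
\item[{\rm(1)}] deterministically, from $(nm)^{O(\log n)}$ values with $\max_k|c'_k|\leq C(nm)^{O(\log n)}$;
\item[{\rm(2)}] for any fixed $r$, from $2m+1$ values with $\max_k|c'_k|\leq C(nm)^{O(1)}$, using $O(n^{1/r}\log(nm))$ random bits. This succeeds with constant probability, and failure is detected.
\end{itemize}
\end{Thm}

The lexicographic perturbation multiplies $C$ by $(n+1)^m$. The smaller factors above matter when $\deg\Det$ is evaluated by a method whose cost is polynomial in $C$, such as Oki's reduction to nc-rank~\cite{Oki} or the parallel method of Section~\ref{sec:2x2}.

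\subsection{Nc-independent set polytopes}
Let $A$ be any matrix of form (\ref{eqn:A}), possibly nc-singular. Its {\em nc-independent set polytope} ${\cal Q}(A)\subseteq\RR^m$ was introduced in~\cite{HIOS}; see also~\cite[Section 2.3]{Hirai26}. It is shown there that, for $c\in\ZZ^m$,
\begin{equation}\label{eqn:Q}
\max_{u\in{\cal Q}(A)}c^\top u=\max_{|I|=|J|}\deg\Det(A[I,J])[c]=\min\Big(\sum_i\xi_i+\sum_j\eta_j\Big).
\end{equation}
Here $A[I,J]$ is the submatrix with rows $I$ and columns $J$, and the empty minor has degree zero. The minimum is over $S,T\in GL_n(\KK)$ and $\xi,\eta\in\ZZ^n_{\geq0}$ such that $(SA_kT)_{ij}\neq0$ implies $c_k\leq\xi_i+\eta_j$.

Let $Y$ be an $n\times n$ matrix of indeterminates, adjoin its entries to the ground field, and put $\hat A:=Yx_0+A$. This matrix is nc-nonsingular, because $Y$ is nonsingular.

\begin{Lem}
Deleting the coordinate $u_0$ maps $\ncNewton\hat A$ bijectively onto ${\cal Q}(A)$.
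\end{Lem}
\begin{proof}
The map is injective, since $u_0=n-\sum_{k\geq1}u_k$. It remains to show that $\deg\Det\hat A[(0,c)]$ equals (\ref{eqn:Q}). A minimizer in (\ref{eqn:Q}) gives a feasible quadruple $(S,T,-\xi,-\eta)$ for $\hat A$, trivially graded, and $(0,c)$. By (\ref{eqn:weak}), this proves one inequality.

For the other, fix $I,J$ of size $n-h$. Specialize $Y$ to $y\Pi$, where $y$ is an indeterminate and $\Pi$ is the $0,1$ matrix of a bijection between $[n]\setminus I$ and $[n]\setminus J$. The coefficient of $y^{nh}$ in the specialized $\det\hat A^{\{n\}}$ is $\pm(\det X_0)^h\det A[I,J]^{\{n\}}$. Its monomials must occur in $\det\hat A^{\{n\}}$ before specialization. By Theorem~\ref{thm:blowup}, $\deg\Det\hat A[(0,c)]\geq\deg\Det(A[I,J])[c]$.
\end{proof}

Theorem~\ref{thm:main} holds over every field, so it applies to $\hat A$. On $\ncNewton\hat A$ we have $w^\top u=nw_0+\sum_{k\geq1}(w_k-w_0)u_k$, and we obtain:

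\begin{Thm}
Let ${\cal W}$ be the list for the $m+1$ variables $x_0,\ldots,x_m$. For every nonempty face $F$ of ${\cal Q}(A)$, the vector $(w_k-w_0)_{k\in[m]}$ isolates $F$ for at least half of the members $w$ of ${\cal W}$.
\end{Thm}

When the $A_k$ are skew-symmetric of rank two, ${\cal Q}(A)$ is twice the fractional linear matroid matching polytope~\cite{HIOS}. This is the setting of~\cite{GOR}.

\subsection{Two limitations of simpler approaches}\label{subsec:limits}
Both examples are built from segments. Let $n\geq2$, and let $u,u'$ be distinct integer points of $\Delta$. Place the $n$ factors of $x^u$ in the positions $(i,i)$, and those of $x^{u'}$ in the positions $(i,i+1)$, with indices modulo $n$. The resulting matrix $A$ has $\det A=x^u\pm x^{u'}$. Counting along block rows and block columns shows that a term of $\det A^{\{d\}}$ takes the same number of variables from every diagonal block. Hence $\ncNewton A$ is the segment $[u,u']$.

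First, a single small vector cannot suffice. If $w\in\{0,\ldots,R-1\}^m$ isolates all these segments, then it takes distinct values on the integer points of $\Delta$. So $nR\geq\binom{n+m-1}{n}$, which is exponential in $\min(n,m)$.

Second, Theorem~\ref{thm:main} does not follow by applying the criterion of~\cite{GTV} to $\ncNewton A$. That criterion requires the lattice of integer vectors parallel to each face to have only polynomially many nearly shortest vectors in the $\ell_1$-norm. Let $h\geq2$ and $m=2^{2h}$, and index the coordinates by the subsets of $[2h]$. Consider
\[
\Lambda:=\Big\{z\in\ZZ^m\ \Big|\ \sum_{X\supseteq X'}z_X=0\mbox{ for all }X'\subseteq[2h]\mbox{ with }|X'|<h\Big\}.
\]
Every nonzero member of $\Lambda$ has at least $2^h$ nonzero entries~\cite{FP}. For disjoint nonempty sets $P_1,\ldots,P_h\subseteq[2h]$, the vector $\sum_{I\subseteq[h]}(-1)^{|I|}e_{\bigcup_{i\in I}P_i}$ lies in $\Lambda$, because each $X'$ above misses some $P_i$. Its norm is $2^h$. The partitions of $[2h]$ into $h$ parts thus give at least $h^h=m^{\Omega(\log\log m)}$ shortest vectors.

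Choose one such vector with $\bigcup_iP_i=X$ for each $X$ with $|X|\geq h$. By triangularity, these form a basis of the real span of $\Lambda$. Each is the direction of a segment realized by a matrix of size $2^{h-1}$. The block diagonal sum of these matrices has size at most $m^{3/2}$. Its nc-Newton polytope is the Minkowski sum of the segments, and the integer vectors parallel to it form exactly $\Lambda$.

\section{Ordinary determinants and $2\times2$-partitioned matrices}\label{sec:2x2}
When $\Newton A=\ncNewton A$, an isolated vertex is a single monomial of $\det A$, and ordinary determinants suffice for the computation. This equality holds if every $A_k$ has rank one~\cite{Hirai19}, and also for the matrices treated below. Take $r=\lceil\log_2n\rceil$, and write $A(t^w):=\sum_kA_kt^{w_k}$. Arithmetic operations and zero tests in $\KK$ have unit cost.

\begin{Thm}\label{thm:commutative}
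Suppose that $\det A\neq0$ and $\Newton A=\ncNewton A$.
\begin{itemize}
\item[{\rm(1)}] For any set $H$ of $N$ elements of $\KK$ or of an extension, $\det A$ is nonzero at one of the $(nm)^{O(\log n)}$ points $(\tau^{w_1},\ldots,\tau^{w_m})$ with $\tau\in H$ and $w\in{\cal W}$.
\item[{\rm(2)}] The value $\deg\det A[c]$ and a vertex of $\Newton A$ attaining it can be computed deterministically in time polylogarithmic in $nmC$, with $C^{O(1)}(nm)^{O(\log n)}$ processors.
\end{itemize}
\end{Thm}
\begin{proof}
(1). Some $w\in{\cal W}$ isolates $\Newton A$. Then exactly one monomial of $\det A$ has maximum weight, so $\det A(t^w)$ is a nonzero polynomial. Its degree is less than $N$.

(2). Let $\delta:=\deg\det A[c]$ and $c^w:=Nc+w$. Every exponent vector $u$ of $\det A$ satisfies $(c^w)^\top u<N(\delta+1)$. If $w$ isolates the optimal face for $c$, then exactly one monomial has maximum $c^w$-weight, and this weight is at least $N\delta$. Hence
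\[
\delta=\Big\lfloor\frac1N\max_{w\in{\cal W}}\deg\det A(t^{c^w})\Big\rfloor.
\]
After multiplication by $t^{NC}$, each $A(t^{c^w})$ is a matrix of univariate polynomials of degree $O(NC)$. Its determinant can be computed in time polylogarithmic in $nNC$ with polynomially many processors in $nNC$~\cite{BCP}. Treating all $w\in{\cal W}$ in parallel gives $\delta$ within the stated bounds.

By assumption, $\deg\det A[c']=\deg\Det A[c']$ for every $c'$. So the same procedure supplies, in parallel, all values required by Theorem~\ref{thm:recover}~(1). These have costs at most $C(nm)^{O(\log n)}$, and the bounds are preserved.
\end{proof}

A {\em $2\times2$-partitioned matrix} is a block matrix $A=(A_{ij}x_{ij})_{i,j\in[\nu]}$, where the $A_{ij}$ are $2\times2$ matrices over $\KK$ and the $x_{ij}$ are distinct variables~\cite{HiraiIwamasa,IwataMurota}. We use the terminology of~\cite[Section 5]{HI}. Consider the bipartite graph with an edge $ij$ for each nonzero block. A {\em $2$-matching} is a multiset $M$ of edges meeting each node at most twice. Let $A_M$ be obtained from $A$ by replacing the blocks outside $M$ with zero. Then $M$ is a {\em perfect $A$-consistent $2$-matching} if $|M|=\rank A_M=2\nu$.

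Suppose that $\rank A=2\nu$. It is proved in~\cite[Section 5]{HI} that $\Newton A=\ncNewton A$, and that $\deg\det A[c]$ is the maximum of $\sum_{ij\in M}c_{ij}$ over the perfect $A$-consistent $2$-matchings $M$.

\begin{Thm}
For a nonsingular $2\times2$-partitioned matrix, a maximum-weight perfect $A$-consistent $2$-matching can be found deterministically in time polylogarithmic in $\nu C$, with $C^{O(1)}\nu^{O(\log\nu)}$ processors.
\end{Thm}
\begin{proof}
Use Theorem~\ref{thm:commutative}~(2) to find an optimal vertex $u$ of $\Newton A$, and let $M$ contain $ij$ with multiplicity $u_{ij}$. Then $x^u$ is a monomial of $\det A$. Every block row has two rows and every block column has two columns, so $M$ meets each node exactly twice and $|M|=2\nu$. The monomial $x^u$ survives in $\det A_M$, so $\rank A_M=2\nu$. The weight of $M$ is $c^\top u=\deg\det A[c]$, which is the maximum.
\end{proof}

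In particular, this is a quasi-NC algorithm when the costs are polynomially bounded.

We leave open whether the two ends of the trade-off in Theorem~\ref{thm:main} can be reached together, that is, whether some explicit list of quasi-polynomial length has polynomially bounded entries. In our construction each round multiplies the weights by a polynomial factor, in order not to disturb the face selected by the earlier rounds.

\section*{Appendix: Proof of Lemma~\ref{lem:KS}}
Fix $i\in[q]$ and all coordinates of $\rho$ other than $\rho_i$. As a function of a real variable $\rho_i$, the value $\max_{z\in Z}\rho^\top z$ is convex and piecewise linear, with slopes in $\{0,\ldots,D\}$. It therefore has at most $D$ breakpoints. If two maximizers differ in coordinate $i$, then the function has two distinct subgradients at $\rho_i$, so $\rho_i$ is a breakpoint. This has probability at most $D/R$. Two distinct maximizers differ in some coordinate, and a union bound over $i$ finishes the proof.

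\end{document}
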